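# Safe and Unsafe Classes of 2×2 Games for Myopic ε-greedy Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wunder, Littman and Babes cataloged ε-greedy Q-learning in 2-player 2-action games, predicting convergence unless some outcome is better than an equilibrium for both players. We determine how far such a guarantee extends for single-state learners with discount factor zero and a small constant learning rate α. Of the 69 strict ordinal types of games that have a pure equilibrium, exactly 59 guarantee that the values approach one in O(1/α) expected rounds, for all payoffs of that type, all exploration rates and all initial values. Nine of the other ten contain open sets of games that need exp(Ω(1/α)) rounds from some initial values when exploration is small. The tenth, Chicken, can need ω(1/α) rounds. Four of the exponential types have a dominant action and a unique equilibrium that no outcome Pareto dominates, and were believed to converge. For two of these, the lower bound holds at every exploration rate and from optimistic initial values.

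## 1. Introduction

Two gradient-ascent learners in a 2×2 game obtain equilibrium payoffs on average (Singh et al., 2000). Wunder et al. (2010) found that ε-greedy Q-learners need not, and proposed a rule for when they converge. In particular, their Theorem 5, given with a proof sketch, asserts convergence whenever one player has a dominant action and no outcome is better than the equilibrium for both.

Later theory has concentrated on social dilemmas. Banchio & Mantegazza (2022) explain cooperation in symmetric Prisoner's Dilemmas through a continuous-time limit. Dolgopolov (2024) and Xu & Zhao (2024) prove that equilibrium is selected in the Prisoner's Dilemma and in Bertrand-style games when exploration vanishes at a fixed learning rate. Other taxonomies of 2×2 games concern smooth choice rules (Kianercy & Galstyan, 2012; Pangallo et al., 2022). We know of no rigorous catalog for the ε-greedy rule.

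This paper gives one for all ordinal types with a pure equilibrium. We take the discount factor to be zero, as in the experiments of Wunder et al. The catalog is sharp: among these types, no larger convergence guarantee can be stated in terms of the order of the payoffs. It also refutes their Theorem 5. A learner disappointed by an equilibrium alternates between its actions, and the alternation can drive its opponent away. This can happen even when the equilibrium is the opponent's best outcome.

The main obstacle is that the continuous dynamics are not unique when both players have tied values, a familiar problem at intersecting discontinuities (Jeffrey et al., 2016). We therefore prove all results for the stochastic algorithm itself. We use differential inclusions as in Benaïm et al. (2005), and test functions in the style used for random walks in a quadrant (Fayolle et al., 1995).

Section 2 develops the dynamics and Section 3 states the catalog. Section 4 proves the upper bounds, and Section 5 the lower bounds.

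## 2. From the Algorithm to a Dynamical System

### 2.1. ε-greedy Q-learning

The row player RP (player 1) and the column player CP (player 2) have actions C and D. Fix $\epsilon\in(0,1)$ and put $\kappa=\epsilon/(2-\epsilon)$. In each round, each player independently takes its greedy action with probability $1-\epsilon/2$ and the other action otherwise. Ties may be broken by any rule. The value of the action taken moves toward the reward received, at a learning rate that we write as $(1+\kappa)\alpha$. A round lasts $\alpha$ units of time.

Like Wunder et al., we classify games by payoffs that include the opponent's exploration. Thus $u_i(a,b)$ is the expected reward of action $a$ when the opponent's *greedy* action is $b$. Every table $u$ arises from some table of deterministic rewards. Write
$$R=u(C,C),\quad S=u(C,D),\quad T=u(D,C),\quad P=u(D,D).$$
The drift of the values per unit time is (Gomes & Kowalczyk, 2009)
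$$\dot Q_i(a)=x_a\,\bigl(u_i(a,b)-Q_i(a)\bigr),\tag{1}$$
where $x_a=1$ if $a$ is greedy and $x_a=\kappa$ otherwise.

The *gap* of player $i$ is $d_i=Q_i(C)-Q_i(D)$. Let $v^z=(v^z_1,v^z_2)$ be the drift of $d$ under the greedy profile $z$, with RP's action listed first. A *tie at level $w$* means that both of a player's values equal $w$. A *corner* is a state where both players are tied.

A pure equilibrium $(a,b)$ has the *equilibrium state* $Q_1=u_1(\cdot,b)$, $Q_2=u_2(\cdot,a)$. Let $\tau_\rho$ be the first round at which $Q$ is within $\rho$ of an equilibrium state.

### 2.2. Three Estimates

The letters $c$ and $A$ denote positive constants independent of $\alpha$. We use the following facts over bounded time, for processes with increments $O(\alpha)$.

- **Averaging.** By Azuma's inequality, a process stays within any fixed tolerance of its initial value plus its accumulated drift, except with probability $e^{-c/\alpha}$.
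- **Barrier.** Suppose a process has drift at least $c$ whenever it lies in a fixed interval $(0,\eta)$. From $L\alpha$ or above, it reaches $(-\infty,0]$ with probability at most $e^{-c'L}+o(1)$. This follows from an exponential supermartingale and a union bound over entrances to the interval.
- **Forcing.** Each joint action has probability at least $\epsilon^2/4$. Let $v$ be a convex combination of the $v^z$, and fix $L$. By prescribing $L$ joint actions in suitable proportions, we can move $d$ by $\alpha(Lv+O(1))$ with probability at least $(\epsilon^2/4)^L$.

We also need a smoothed positive part $h_K$. It vanishes below $-K\alpha$, its slope rises linearly to 1 at zero, and its slope is 1 thereafter. Linearizing $h_K$ causes an error $O(1/K)$ in a drift.

### 2.3. Leaving the Dual Sliding Update

A *solution* is a Lipschitz path whose derivative is almost everywhere a convex combination of the fields (1), with weights $n_z(t)$ supported on the currently greedy profiles. Some solutions are not followed by the algorithm.

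Write $\sigma^z=v_2^z/v_1^z$. A corner *drains* if both coordinates of $v^{CC}$ are positive, both coordinates of $v^{DC}$ are negative, and
$$v_1^{CD}<0<v_1^{DD},\qquad \sigma^{CD}<\sigma^{DD}<\sigma^{DC}.$$
A solution is *admissible* if it lies in the open cell $\{d_1,d_2>0\}$ immediately after any time at which it is at a draining corner.

**Lemma 1.** *Fix $\epsilon$, a game $G$ (equal payoffs allowed), a compact set $\Sigma$ of states and a finite horizon. Let $\mathcal O$ be a set of bounded paths, open in the uniform norm, that contains every admissible solution from $\Sigma$. For all games close enough to $G$ and all small $\alpha$, a run from $\Sigma$ lies in $\mathcal O$ with probability at least $1-e^{-c/\alpha}$.*

**Proof.** Cover the draining corners by countably many balls $U$. Choose each so that the sign conditions, and the inequalities $\sigma^{CD}<b<\sigma^{DD}<a<\sigma^{DC}$ for some constants $a>0$ and $b$, hold on $U$ with a uniform margin. Set
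$$f=d_2-ad_1,\qquad g=\lambda(bd_1-d_2).$$
Then $f$ has negative drift under DC and DD, and $g$ has negative drift under CD and DD. Take $\lambda>0$ small and multiply both functions by a large constant. We obtain $f-g\ge0$ on the DC quadrant and $f-g\le-|d|$ on the CD quadrant. Since $f+g/\lambda$ is a negative multiple of $d_1$,
$$\max(f,g)\ge0\quad\text{whenever } d_1\le0.\tag{2}$$

Fix an integer $K$ and a starting round, and follow the run until it leaves $U$. An *attempt* begins whenever $\min_i d_i\ge-K\alpha$ and no attempt is in progress. It lasts at least $L$ rounds, and then *fails* at the first round with $\min_i d_i\le0$.

For large fixed $L$, forcing in direction $v^{CC}$ and the barrier estimate show that an attempt fails with probability at most $1-p$, for some $p>0$. By Azuma's inequality, it fails at length $\ell$ with probability at most $Ae^{-c\ell}$. Hence $\mathbb E[e^{s\ell};\text{failure}]\le1-p/2$ for small $s>0$. Summing over successive attempts bounds an exponential moment of the total length of all failed attempts. So, for all starting rounds at once, their total duration is below any fixed tolerance, except with probability $e^{-c/\alpha}$.

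List these events for all $U$, $K$ and rational tolerances, together with the averaging events for $Q$ and for $\psi_K=g+h_K(f-g)$. Each bound is uniform over games near $G$. If the lemma were false, there would be runs outside $\mathcal O$ that satisfy the first $j$ events, with $j\to\infty$, $\alpha\to0$ and games tending to $G$. Along a subsequence the runs converge uniformly and the indicators of the greedy profiles converge weakly. The limit is a solution outside $\mathcal O$. It remains to show that it is admissible.

Suppose it is at a draining corner in $U$ at time $t$. Within $U$, it cannot leave the open CC cell. So if admissibility fails at $t$, then $\min_i d_i\le0$ on some short interval $[t,t']$.

On this interval, failed attempts take time $o(1)$. An unfinished attempt also takes time $o(1)$, since both gaps grow linearly during it. Thus $\min_i d_i<-K\alpha$ for all but time $o(1)$. In the limit $n_{CC}=0$, and $v_1^{CD}<0$ then gives $d_1\le0$.

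When $\min_i d_i<-K\alpha$, the gradient of $\psi_K$ is that of $f$ under DC, that of $g$ under CD, and a convex combination under DD. For large $K$ its drift is therefore at most $-c$. In the limit, $\max(f,g)<0$ at time $t'$, contradicting (2). □

## 3. Ordinal Classes of 2-player 2-action Games

The *type* of a game is the strict ordering of each player's four payoffs, up to renaming actions and players. There are 78 types, of which 69 have a pure equilibrium (Rapoport & Guyer, 1966).

A type is *safe* if $\mathbb E\tau_\rho=O(1/\alpha)$ for every game of that type, every $\epsilon$ and every $\rho>0$, uniformly over bounded sets of initial values. By averaging, a run that is close enough to an equilibrium state stays close for exponentially many rounds with high probability. Safety therefore gives convergence in the limit $\alpha\to0$.

A game has a *trap* if, for some $\rho,c>0$ and some nonempty open set of initial states,
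$$\Pr(\tau_\rho>e^{c/\alpha})\ge1-e^{-c/\alpha}\quad\text{for all small }\alpha.\tag{3}$$

An action is *obviously dominant* (Li, 2017) if it yields the player's two best payoffs. A player with no such action is *dependent* if its two best payoffs occur against the same opposing action, and is a *matcher* otherwise. These notions correspond to fate control and behavior control in Thibaut & Kelley (1959).

We use the name C for the opposing action that a dependent player prefers. Listing payoffs from best to worst, such a player has one of four orders:

| PD (Prisoner's Dilemma) | Ch (Chicken) | SH (Stag Hunt) | Ha (Harmony) |
|---|---|---|---|
| TRPS | TRSP | RTPS | RTSP |

In a game with a pure equilibrium and no obviously dominant action, the remaining names can be chosen so that any matcher's two best payoffs are $R$ and $P$. Its order is then RPTS, RPST, PRST or PRTS. The nine types with no pure equilibrium are Ch–SH, Ch against a matcher, and two matchers who prefer opposite diagonals. Table 1 lists the rest.

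*Table 1. The catalog. Subclass labels are those of Wunder et al., who predict convergence in 2a and 3a.*

| Types | Number | Behavior |
|---|---|---|
| Some action is obviously dominant | 42 | safe |
| Two matchers | 6 | safe |
| SH or Ha against a matcher | 8 | safe |
| PD–PRTS | 1 | safe |
| Ha–Ha, Ha–SH | 2 | safe |
| PD–PRST, Ha–Ch, PD–Ch, PD–Ha (**3a**) | 4 | traps |
| SH–SH (**2a**) | 1 | traps |
| PD–PD, PD–SH, PD–RPTS, PD–RPST (3b) | 4 | traps |
| Ch–Ch (2b) | 1 | unsafe |

We place SH–SH in 2a because no non-equilibrium outcome is better for both players than its worse equilibrium.

**Theorem 1.** *With discount factor zero, exactly 59 of the 69 types with a pure equilibrium are safe, namely those marked so in Table 1. For every sufficiently small $\epsilon$, each of the nine types marked "traps" contains a nonempty open set of games with a trap.*

This follows from Theorems 2–6.

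## 4. Analysis of Convergence in the Safe Classes

**Theorem 2.** *The types in the first five rows of Table 1 are safe.*

Values remain in any interval containing the rewards and the initial values. It therefore suffices to show that, from anywhere in such a box, the run comes within $\rho$ of an equilibrium state in bounded time, with probability bounded below. We call this event *success*.

### 4.1. Settled States and Constant Play

For one player, let
$$y=\frac{\kappa\max_aQ(a)+\min_aQ(a)}{1+\kappa},\qquad \bar u=\tfrac12\max(R+T,\,S+P).$$
Since $\kappa<1$, the function $y$ is the minimum of two linear functions. Its drift is at most that of the active one, which is
$$\frac{\kappa}{1+\kappa}\bigl(u(C,b)+u(D,b)-Q(C)-Q(D)\bigr)\le\frac{2\kappa}{1+\kappa}(\bar u-y).$$

Fix a small $\eta>0$, depending on the game and on $\epsilon$. A state is *settled* if, for both players, $y\le\bar u+\eta$ and each $Q(a)$ is within $\eta$ of the interval between $u(a,C)$ and $u(a,D)$. By averaging, the run becomes settled in bounded time and remains so over any fixed horizon, with probability $1-o(1)$. We work with the settled run from now on. Formally, we stop it and declare success if it becomes unsettled, which changes the total probability by $o(1)$.

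**Lemma 2.** *There are $H,\delta>0$ such that, with probability $1-o(1)$, the run succeeds if one player has the same greedy action for all but time $\delta$ of a window of length $H$.*

**Proof.** Call that action $b$. Every value relaxes at rate at least $\kappa$. So throughout the second half of a long window, the opponent's values are close to its payoffs against $b$, and its greedy action is its best reply $a$. The first player's values then approach its payoffs against $a$. Since $b$ is still greedy near the end, $b$ is the best reply to $a$. □

An obviously dominant action is greedy at every settled state. This proves the first row of Table 1.

### 4.2. Games with a Matcher

Let $N_K=\{\min_i d_i\ge-K\alpha\}$. Call CC *absorbing* if, for each fixed $K$, a settled run in $N_K$ succeeds with probability bounded below. Define the same notion for DD by reversing signs.

**Lemma 3.** *If $R_i>\max(S_i,T_i)$ for both players, then CC is absorbing.*

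**Proof.** A settled tie has level $w\le R_i+\eta$. Near such a tie,
$$v_i^{CC}=(1-\kappa)(R_i-w)+\kappa(R_i-T_i)+O(\eta)\ge c.$$
Force both gaps above a large multiple of $\alpha$. The barrier estimate keeps them positive for time $H$ with probability at least $1/2$, and Lemma 2 applies. □

**Lemma 4.** *If CP is a matcher and CC or DD is absorbing, then the run succeeds with probability bounded below.*

**Proof.** By symmetry, let CC be absorbing. When RP's greedy action is D, the drift of $d_2$ at a settled state is
$$-x_C\bigl(Q_2(C)-S_2\bigr)-x_D\bigl(P_2-Q_2(D)\bigr)\le-\kappa(P_2-S_2+d_2)+\eta.\tag{4}$$
Outside $N_K$, the inequality $d_2\ge-K\alpha$ implies that RP's greedy action is D. Hence $h_K(d_2)$ has drift at most $A/K$ outside $N_K$, and at most $-c+A/K$ if CP's greedy action is also C.

If the run avoids $N_K$ for time $mH$, then CP is greedy for C for total time at most $A'(1+mH/K)$, with high probability. Choose $m$ large and then $K\ge mH$. One of the $m$ windows satisfies Lemma 2. So, with high probability, the run either succeeds or reaches $N_K$. □

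Lemmas 3 and 4 prove the second and third rows. The fourth follows from Lemma 4 and the next lemma.

**Lemma 5.** *In PD–PRTS, DD is absorbing.*

**Proof.** Near a settled tie of RP, whose level is at least $P_1-\eta$,
$$v_1^{CD}\le-c,\qquad v_1^{CD}+v_1^{DD}=-(1+\kappa)(P_1-S_1+d_1)\le-c.$$
A settled tie of CP has level $w\le\bar u_2+\eta<(P_2+T_2)/2+\eta$. Near it, $v_2^{DD}\le-c$ by (4), and
$$v_2^{CD}+v_2^{DD}=-\kappa(P_2+T_2-R_2-S_2)-(1-\kappa)(P_2+T_2-2w)+O(\eta)\le-c.$$

Start with $d_1,d_2\le K\alpha$. Forcing in direction $(v^{CD}+v^{DD})/2$ brings both gaps below $-L\alpha$, for any fixed $L$. While CP stays greedy for D, the barrier estimate keeps $d_1$ below any fixed $\eta'>0$ with probability $1-o(1)$. Take $\eta'\ll\eta$ and consider
$$F=d_2+\lambda(Q)h_M(d_1),\qquad \lambda=v_2^{DD}/v_1^{CD}.$$
Near $d_2=0$ we have $F\ge d_2$. Up to an error $O(1/M+\eta')$, the drift of $F$ there is $v_2^{CD}+v_2^{DD}$ under CD. Under DD it is at most
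$$-|v_2^{DD}|\left(1-\frac{\max(v_1^{DD},0)}{|v_1^{CD}|}\right).$$
Both expressions are at most $-c$. Take $M$ large, $\eta'$ small and then $L\ge M$ large. The barrier estimate keeps $F$, and hence $d_2$, negative for time $H$ with probability at least $1/2$. Now apply Lemma 2. □

### 4.3. Two Dependent Players

Let RP be Ha and CP be Ha or SH. Then CC is absorbing by Lemma 3. By Lemma 2, unless the run succeeds first, RP becomes greedy for C in bounded time. From then on, CP is greedy for C at a first round $\theta$, again in bounded time. It suffices to show that the run is likely to be in $N_K$ at round $\theta$.

**Lemma 6.** *Over any fixed horizon, $\lim_{K\to\infty}\limsup_{\alpha\to0}\Pr(d_1(\theta)<-K\alpha)=0$.*

**Proof.** Let $(X,Y)=d/\alpha$, with increments bounded by $B$. Initially $X\ge0$. Before $\theta$ we have $Y\le0$, and the profile is CD or DD. Under DD, the mean increment of $X$ is
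$$v_1^{DD}\ge\kappa(S_1-P_1)+(1-\kappa)(Q_1(D)-P_1)\ge c.$$
So the lengths of excursions into $X<-B$ have uniform exponential tails.

Call a round $k<\theta$ a *visit* if $|X_k|\le B$. Call it *fatal* if it is the last visit and $X_\theta<-K$. The excursion after a fatal visit lasts at least $\max(|Y_k|,K-B)/B$ rounds. Given the past, a visit is therefore fatal with probability at most
$$Ae^{-\beta K}e^{\beta Y_k}\tag{5}$$
for some $\beta>0$. In particular, visits with $d_2$ bounded away from zero contribute $o(1)$ in total.

The remaining visits occur near the compact set of settled corners. Given a finite open cover of that set, they can be grouped into boundedly many short blocks of time, each beginning at a visit. Each block, together with a further fixed amount of time, stays in one member of the cover. It thus suffices to find, for each corner, a neighborhood in which a block contributes a probability that vanishes as $K\to\infty$. Write $u=v^{CD}$ and $v=v^{DD}$ at the corner.

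*Case 1: the segment $[u,v]$ avoids zero.* Some linear function of $(X,Y)$ has positive drift under both profiles. It spends boundedly many rounds in each unit interval, in expectation. The expected number of visits with $|Y|\le r$ is therefore $O(1+r)$, and (5) sums to $O(e^{-\beta K})$.

*Case 2: $u=-tv$ with $t\ge0$, and the four possible increments $\xi$ of $(X,Y)$ span the plane.* Put $\lambda=-v_2/v_1$. Choose a smooth concave function $\chi$, bounded above, with $\chi'(0)=\lambda$, $|\chi'|\le|\lambda|$ and $|\chi''|\le\zeta$. Let
$$\Psi=\exp\bigl(sY+\chi(sX)\bigr).$$
Evaluating increments at the corner, Taylor's formula gives
$$\frac{\mathbb E\,\Delta\Psi}{\Psi}\ge s\,\mathbb E(\xi_2+\chi'\xi_1)+\frac{s^2}{2}\,\mathbb E(\xi_2+\chi'\xi_1)^2-A(\zeta s^2+s^3).$$
The first term is nonnegative, because $\chi'\ge\lambda$ under DD and $\chi'\le\lambda$ under CD. The second is at least $cs^2$, because the increments span the plane.

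Choose $\zeta$, then $s\le\beta$, then the neighborhood, all small. We obtain $\mathbb E\Delta\Psi\ge c'\Psi$. Since $\Psi$ is bounded up to round $\theta$, its expected sum over the block is bounded. At visits $\Psi\ge ce^{\beta Y}$, so (5) again sums to $O(e^{-\beta K})$.

*Case 3: the increments span only a line.* This line contains $v^{CC}$, whose coordinates are positive. So some increment raises $Y$, and $\mathbb Ee^{s\Delta Y}\ge2$ nearby for large $s$. As in Case 2, $e^{sY}$ has bounded expected sum over the block.

For some $a>0$, the function $Y-aX$ changes by at most $\zeta$ per round in a small enough neighborhood. An excursion after a fatal visit must then last at least $(|Y_k|+a(K-B))/\zeta$ rounds, or leave the neighborhood. The latter takes $\Omega(1/\alpha)$ rounds and has negligible probability. For small $\zeta$, the bound (5) thus improves to $Ae^{-cK}e^{sY_k}$, which sums to $O(e^{-cK})$. □

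This completes the proof of Theorem 2.

## 5. Non-convergence in the Remaining Classes

We analyze games with some equal payoffs and then perturb them, using the following consequence of Lemma 1.

**Lemma 7.** *Let $\Sigma$ be compact with nonempty interior, and let $E$ be a set of states. Suppose every admissible solution of $G$ from $\Sigma$ is in the interior of $\Sigma$ at some time in $[1,H]$, and until then stays more than $2\rho$ from $E$. Then (3) holds from $\Sigma$ for every game close enough to $G$ whose equilibrium states are within $\rho$ of $E$.*

**Proof.** The hypothesis describes an open set of paths. Apply Lemma 1 at each return, and take a union bound over $e^{c/(2\alpha)}$ returns. □

### 5.1. Sliding as a Threat

**Theorem 3.** *For every $\epsilon\in(0,1)$, each of PD–PRST, Ha–Ch, PD–RPTS, PD–SH and PD–RPST contains a nonempty open set of games with a trap. In these games, (3) also holds when each player's initial values equal its largest payoff.*

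**Proof.** Give RP the payoffs $R_1=1$, $1<T_1<1/\kappa$ and $S_1=P_1=0$. Put $w^*=(1-\kappa T_1)/(1-\kappa)\in(0,1)$. At a tie of RP with level $0<w<w^*$,
$$v_1^{CC}=(1-\kappa)(w^*-w)>0,\quad v_1^{DC}<0,\quad v_1^{DD}=-v_1^{CD}=(1-\kappa)w.\tag{6}$$
Give CP one of the following payoff vectors.

| $(R,S,T,P)$ | Limiting tie levels | Nearby orders |
|---|---|---|
| $(0,0,-2,1)$ | $0$ | PRST, PSRT |
| $(2,-1,0,0)$ | $0$ | RPTS, RTPS |
| $(2,0,-2,1)$ | $[0,1]$ | RPST |

Raising $P_1$ slightly makes RP a PD player. PD against PSRT becomes Ha–Ch when RP's actions are renamed, so all five types occur nearby. In each, the unique equilibrium is DD, and its state has $Q_1$ close to $(0,0)$.

All three vectors have $R+S>T+P$. Substituting the listed tie levels gives
$$v_2^{CC}>0,\qquad v_2^{DC}<0,\qquad -v_2^{CD}<v_2^{DD}<0.\tag{7}$$
For small $\eta$, these inequalities hold at all ties where CP's values are within $\eta$ of their payoff intervals. Together, (6) and (7) imply that a corner drains.

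Let $\Sigma$ consist of the states where CP's values are within $\eta$ of those intervals and RP's values lie in $[w^*/2,T_1+1]$. Start an admissible solution in any fixed compact set on which RP's values are positive. They remain at least $ce^{-t}$. After a bounded time $t_0\ge1$, all inequalities defining $\Sigma$ hold strictly, except perhaps the lower bound on RP's values.

Suppose that $\min_aQ_1(a)\le w^*/2$ from $t_0$ on. Then (6) holds at every tie of RP, and we have three facts.

1. *A period with $d_2>0$ has bounded length.* During it, RP's values approach $1$ and $T_1$.
2. *A period with $d_2<0$ has length bounded in terms of its starting time.* RP's larger value decays at rate 1 and its smaller at rate $\kappa$, so they meet. By (6), RP then slides with equal weights on its actions. CP's values approach $(R+S)/2$ and $(T+P)/2$, so $d_2$ returns to zero.
3. *At $d_2=0$, the next move is determined.* If $d_1<0$, then (7) sends the solution into $d_2<0$, and it can return to $d_2=0$ only with $d_1\ge0$. If $d_1>0$, then (7) sends it into the open CC cell. If $d_1=0$, admissibility does the same.

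The solution therefore enters the open CC cell in bounded time. By (6) and (7) it cannot leave, which contradicts the first fact. Hence it reaches the interior of $\Sigma$ in bounded time, with RP's values bounded away from zero. Apply Lemma 7 with $E=\{Q_1=(0,0)\}$. For optimistic initial values, first apply Lemma 1 once to reach $\Sigma$. □

In PD–PRST and Ha–Ch, RP has a dominant action and the equilibrium gives CP its best payoff. These games are counterexamples to Theorem 5 of Wunder et al. under their own initialization.

### 5.2. A Cycle of Exploitation

The next cycle follows the first phases that Wunder et al. observed in the Prisoner's Dilemma. It does not require CP to have any incentive to defect. In this subsection and the next, asymptotic notation refers to $\kappa\to0$ and is uniform over $\Sigma$. We then fix a small $\kappa$ and apply Lemma 7.

**Theorem 4.** *For every sufficiently small $\epsilon$, each of PD–PD, PD–Ch and PD–Ha contains a nonempty open set of games with a trap.*

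**Proof.** Let $(R,S,T,P)$ be $(0,-1/\kappa,1,-6)$ for RP and $(1,0,1,0)$ for CP. RP is a PD player, and CP can be perturbed to any dependent order. The equilibrium state then has $Q_2$ close to $(0,0)$.

Under CC, both D-values approach 1 at rate $\kappa$, so
$$b=\frac{1-Q_2(D)}{1-Q_1(D)}$$
is conserved. Define $\Sigma$ by
$$|Q_1(C)|\le10^{-3},\quad |Q_2(C)-1|\le10^{-3},\quad -0.03\le Q_1(D)\le-0.01,\quad \tfrac14\le b\le\tfrac34.$$

*Phase I.* The profile CC lasts for a time of order $1/\kappa$. RP then ties at a level exponentially small in $1/\kappa$, while $Q_2=(1,1-b)+o(1)$. Both $v_1^{CC}$ and $v_1^{DC}$ are negative there, so RP crosses to D.

*Phase II.* Under DC, $Q_2(C)$ decays until CP ties at level $1-b+o(1)$. At that moment $Q_1=(0,b)+o(1)$.

*Phase III.* At a tie of level $m$, CP has $v_2^{DD}=-v_2^{DC}=(1-\kappa)m$, so it slides with equal weights. Let $s$ be half the elapsed time. Up to $o(1)$,
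$$m=(1-b)e^{-s},\qquad Q_1(C)=-s,\qquad \frac{d(-d_1)}{ds}=-4-2Q_1(D).$$
While $d_1<0$ and $s\le1/3$, the last derivative lies in $[-6,-3]$. A corner is therefore reached with $s\in[1/24,1/4]$. There, up to $o(1)$,
$$v^{CC}=(s,1-m),\qquad v^{DC}=(-1-s,-m),\qquad v^{DD}=(5-s,m).$$
Also $v_1^{CD}=-1/\kappa+O(1)$ and $\sigma^{CD}=O(\kappa)$. So the corner drains.

*Phase IV.* The solution enters CC with the new conserved quantity
$$b'=\frac{1-(1-b)e^{-s}}{1+s}+o(1).$$
From $1-s\le e^{-s}\le1/(1+s)$ we get
$$\frac{1+4s}{4(1+s)^2}-o(1)\le b'\le\frac{3+s}{4(1+s)}+o(1),$$
so $b'$ is strictly between $1/4$ and $3/4$. Both gaps stay positive until $Q_1(D)=-0.02$, because $v^{CC}$ points into the cell at any tie before then. This takes a time of order $1/\kappa$, so the C-values have converged and the state is in the interior of $\Sigma$.

CP's values exceed $0.1$ throughout. Apply Lemma 7 with $E=\{Q_2=(0,0)\}$. □

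### 5.3. Taking Turns in the Stag Hunt

Here each player's attempts to cooperate raise the other's values. The other responds only after the first has given up.

**Theorem 5.** *For every sufficiently small $\epsilon$, SH–SH contains a nonempty open set of games with a trap.*

**Proof.** Give both players $R=T=2/\kappa$, $P=0$ and $S=-1$. Raising $R$ slightly produces a Stag Hunt. Let $\Sigma$ consist of the states with
$$Q_1(C)\in[1,4],\quad -d_1\in[1,3],\quad Q_2(C)\in[-\sqrt\kappa,-2\kappa],\quad |Q_2(D)|\le\kappa,$$
together with their mirror images.

From a displayed state, DD persists until RP ties, in bounded time, at a level $w_0\in[1-o(1),4]$. Reset the clock and put $k=\kappa/(1-\kappa)$. While CP stays greedy for D, RP slides. Solving (1) for its level $w$ and its weight $\phi$ on C gives
$$\phi=\frac{w-k}{2w+1},\qquad w(w+1)=w_0(w_0+1)e^{-(1+\kappa)t}.$$
Sliding ends when $w=k$, at time $t_1=\log(1/\kappa)+O(1)$. Moreover,
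$$\int_0^{t_1}\phi\,dt=\int_k^{w_0}\frac{w-k}{(1+\kappa)w(w+1)}\,dw=\log(1+w_0)+o(1).$$

We check that CP does stay greedy for D. Its value $Q_2(C)=2\int_0^t\phi+o(1)$ is bounded, and $\dot Q_2(D)=2\phi/\kappa-Q_2(D)$. For $t\le1$, this derivative is of order $1/\kappa$ near any tie, which prevents a first tie. For $t\le t_1-1$ we have $\phi\ge ce^{-t}$. So on $[1,t_1]$,
$$Q_2(D)\ge\frac c\kappa e^{-t}\min(t,t_1-1)-\kappa\ge c'\log(1/\kappa),$$
which again rules out a tie.

After $t_1$, RP's level is below $k$, where both fields point toward D. The profile is then DD. After a further time $t$,
$$Q_1(D)=ke^{-t},\qquad Q_1(C)=-1+(1+k)e^{-\kappa t}.$$
CP's gap reaches $-2$ at a time $t$ that tends to infinity and is $O(\log(1/\kappa))$. At that time
$$Q_2(C)=2\log(1+w_0)+o(1)\in(1,4),$$
so the state is in the interior of the mirror half of $\Sigma$.

Both C-values stay in $[-1/2,5]$, whereas at the equilibrium states they equal $-1$ or $2/\kappa$. Apply Lemma 7. □

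### 5.4. Chicken

**Theorem 6.** *Fix $\epsilon\in(0,1)$ and a sufficiently small $\delta>0$. Give both players $(R,S,T,P)=(1,\delta,1+\delta,0)$, and start all values at $1+\delta$. For small $\rho$, $\alpha\tau_\rho\to\infty$ in probability.*

**Proof.** Put $w^*=1-\kappa\delta/(1-\kappa)$. Follow an admissible solution while its values exceed $w^*-\delta$. They never exceed $1+\delta$.

We first show that it stays symmetric. Let $e=Q_1-Q_2$, $g=d_1-d_2$ and $j=n_{DC}-n_{CD}$. From (1),
$$|\dot e|\le A(|j|+|e|),\qquad \dot g=\bigl(1-\kappa+O(\delta)\bigr)j+O(|e|).$$
If $g>0$, the profile DC is not greedy, so $j\le0$. If $g<0$, then likewise $j\ge0$. Almost everywhere on $\{g=0\}$ we have $\dot g=0$, so $j=O(|e|)$. In all cases,
$$\frac{d|g|}{dt}\le-c|j|+A|e|.$$
Gronwall's inequality for $|e|+M|g|$, with $M$ large, gives $e=0$.

The common gap is nonnegative, since $v^{DD}$ has positive coordinates. At a symmetric corner of level $w<w^*$,
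$$v^{CC}=(1-\kappa)(w^*-w)(1,1),\qquad v^{DC}=(-p,-q),\qquad v^{CD}=(-q,-p),$$
where $0<p=O(\delta)$ and $q=1-\kappa+O(\delta)$. As $\sigma^{DD}=1$, this corner drains.

So on any interval where $Q(D)<w^*$, the solution lies in the open CC cell, where $Q(D)$ increases. The values therefore never fall below $w^*$. Each equilibrium state gives one player the values $(\delta,0)$. Lemma 1, applied with an arbitrary horizon, completes the proof. □

## 6. Conclusion

For myopic ε-greedy learners, a Pareto improvement over equilibrium is not necessary for persistent non-convergence. Each of the ten unsafe types instead has an equilibrium that leaves a dependent player with one of its two worst payoffs. The other 59 types with a pure equilibrium converge in O(1/α) expected rounds at every exploration rate.

Three questions remain. Our bound for Chicken is only superlinear and uses a symmetric start, and we do not know whether Chicken has a trap. The catalog does not cover the nine types without a pure equilibrium. Finally, the upper bounds use discount factor zero, and patient learners may have fewer safe types.

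## References

Banchio, M. and Mantegazza, G. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

Benaïm, M., Hofbauer, J., and Sorin, S. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44, 2005.

Dolgopolov, A. Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior*, 144, 2024.

Fayolle, G., Malyshev, V. A., and Menshikov, M. V. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

Gomes, E. R. and Kowalczyk, R. Dynamic analysis of multiagent Q-learning with ε-greedy exploration. *ICML*, 2009.

Jeffrey, M. R., Kafanas, G., and Simpson, D. J. W. Jitter in dynamical systems with intersecting discontinuity surfaces. arXiv:1610.03976, 2016.

Kianercy, A. and Galstyan, A. Dynamics of Boltzmann Q-learning in two-player two-action games. *Physical Review E*, 85, 2012.

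Li, S. Obviously strategy-proof mechanisms. *American Economic Review*, 107, 2017.

Pangallo, M., Sanders, J. B. T., Galla, T., and Farmer, J. D. Towards a taxonomy of learning dynamics in 2×2 games. *Games and Economic Behavior*, 132, 2022.

Rapoport, A. and Guyer, M. A taxonomy of 2×2 games. *General Systems*, 11, 1966.

Singh, S., Kearns, M., and Mansour, Y. Nash convergence of gradient dynamics in general-sum games. *UAI*, 2000.

Thibaut, J. W. and Kelley, H. H. *The Social Psychology of Groups*. Wiley, 1959.

Wunder, M., Littman, M., and Babes, M. Classes of multiagent Q-learning dynamics with ε-greedy exploration. *ICML*, 2010.

Xu, Z. and Zhao, W. Memoryless algorithmic collusion: Sure to fail, slow to fall. arXiv:2409.01147, 2024 (revised 2026).
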